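# Maximal Inequalities for Forgetting: Sharp Oracle Bounds in Continual Learning with Conflicting Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on forgetting usually describe a continual learner at one moment. We bound the worst test loss that an example suffers at *any* time after its task is learned, for arbitrary and possibly conflicting tasks. For Gibbs posteriors, and even for joint training, this lifetime loss can be constant while a fixed model has loss $1/T$. We show that deferring each Gibbs update until the loss of its example crosses a random threshold makes the learner obey Doob's maximal inequalities, with the loss of any fixed model in the role of the terminal value. If that model has average loss $\varepsilon$, the lifetime loss is at most $\varepsilon\ln(e/\varepsilon)$, and the mass of test points that the majority vote ever misclassifies is at most $2\varepsilon$, up to the usual PAC-Bayes term. No learner improves the leading constants in these maximal inequalities. For protecting every individual task $t$ over an infinite horizon, we show that the optimal price is a factor $\Theta(\log t)$. A polylogarithmic factor is achievable for every VC class, without a prior.

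## 1 Introduction

A continual learner receives tasks one after another and remains in use throughout. It should adapt to each new task without losing the earlier ones. When the tasks conflict, some loss is unavoidable, and the natural benchmark is the best single model for the whole sequence. How close to this benchmark can a learner keep its tasks for as long as it operates?

Friedman and Meir (2025) gave PAC-Bayes bounds on forgetting for general models. Their Theorem 4.5 bounds the loss of the sequential Gibbs posterior on each task, however many tasks follow it. That result needs a nonnegative covariance between task losses, and it compares the learner with the prior rather than with the best model. Other general results treat tasks with a shared solution (Chen et al., 2022; Peng et al., 2023), dependent tasks (Peng et al., 2026), or certificates from sample compression (Comeau et al., 2025).

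These bounds concern the risk of the model held at a given time. They allow a learner to fail on different data at different times, until almost everything has been lost at least once. Such failures are measured in practice through minimum accuracy (De Lange et al., 2023), forgetting events (Toneva et al., 2019) and negative flips (Yan et al., 2021). A bound of $\varepsilon$ at each of $T$ times controls them only by $T\varepsilon$.

In this work, we move the maximum over time inside the test expectation and determine what this costs. Section 3 introduces a deferred Gibbs learner and a certificate that it computes without held-out data. Section 4 shows that the factor $T$ is real for the ordinary Gibbs posterior, and then replaces it by optimal constants. It also treats individual tasks and VC classes. To our knowledge, these are the first oracle bounds on lifetime loss. Table 1 summarizes them.

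**Table 1.** Bounds on lifetime loss, with estimation terms omitted. A fixed comparator has loss $Y$, with mean $\varepsilon$ overall and mean at most $\nu$ on each task.

| Quantity | Upper bound | Lower bound | Theorems |
|---|---|---|---|
| Mean, for Gibbs or joint training | | $1/4$ at $\varepsilon=1/T$ | 4.1 |
| Mean | $\varepsilon\ln(e/\varepsilon)$ | $\varepsilon\ln(e/2\varepsilon)$ | 4.2, 4.3 |
| $L_p$ norm | $\frac p{p-1}\lVert Y\rVert_p$ | $\frac p{p-1}\lVert Y\rVert_p$ | 4.2, 4.3 |
| Mass of task $t$ that ever has loss $\ge1/4$ | $O(\nu\log t)$ | $\Omega(\nu\log t)$ | 4.4, 4.5 |
| Mass of task $t$ ever misclassified, VC dimension $d$ | $O(\nu\log^4(dt/\nu))$ | $\Omega(\nu\log t/\log\log t)$ | 4.6, 4.5 |

Several of our tools are known. Updating only on mistakes is the weighted majority method (Littlestone and Warmuth, 1994). Rerunning such a method on a sample gives a stable compression scheme (Bousquet et al., 2020; Hanneke and Kontorovich, 2021), and Theorem 3.1 adapts this idea using a computation of Last and Molchanov (2022). Our task weights and adversaries follow techniques from online load balancing and covering (Azar et al., 1995; Aspnes et al., 1997; Buchbinder and Naor, 2009). The proof for VC classes uses Rademacher–Menshov chaining, the dyadic blocks of Bentley and Saxe (1980), and the squared Gibbs loss studied by Masegosa et al. (2020).

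## 2 Problem definition

Tasks are distributions $\mathcal D_1,\mathcal D_2,\dots$ over examples $z$, fixed before learning starts. At time $s$ the learner receives an i.i.d. sample $S_s$ from $\mathcal D_s$ and outputs a posterior $Q_s$ on a hypothesis class $\mathcal H$. It starts from a data-free prior $P$ and may store examples. It is not told the task of a test point. We adopt the usual measurability conventions.

**Assumption 1.** The loss satisfies $\ell(h,z)\in[0,1]$.

Write $\ell(Q,z)=\mathbb E_{h\sim Q}\ell(h,z)$ and $\mathcal L(Q,\mathcal D)=\mathbb E_{z\sim\mathcal D}\ell(Q,z)$. The empirical loss is $\hat{\mathcal L}(h,S)$.

**Definition 1.** The *lifetime loss* of an example $z$ of task $t$, up to time $T$, is
$$\Lambda_t^T(z)=\max_{t\le s\le T}\ell(Q_s,z).$$
For $t$ uniform on $[T]$ and a fresh $z\sim\mathcal D_t$, we write $\Lambda=\Lambda_t^T(z)$.

Probabilities and norms without a subscript are over the training data, the learner's randomness and the test example. Since
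$$\mathbb E_{t,z}\Lambda\ \ge\ \frac1T\sum_{t=1}^T\max_{t\le s\le T}\mathcal L(Q_s,\mathcal D_t),$$
a bound on $\Lambda$ controls backward transfer, forgetting, and the loss on each task just after it is learned. Gains on one example cannot cancel damage to another.

For the zero-one loss, the majority vote of $Q_s$ errs on $z$ only if $\ell(Q_s,z)\ge1/2$. So $\Pr(\Lambda\ge1/2)$ bounds the mass of test points that are ever misclassified.

## 3 Data-dependent bounds for lifetime loss

The sequential Gibbs learner applies every example as soon as it arrives. Algorithm 1 uses the same update, but holds each example back until the posterior begins to fail on it.

> **Algorithm 1: Deferred Gibbs learning**
>
> **Input:** a prior $P$, a rate $\lambda>0$, and a distribution $\rho$ on $(0,1]$.
>
> Set $Q=P$ and start with an empty buffer. For $s=1,2,\dots$:
> 1. For each $z\in S_s$, draw a threshold $\tau\sim\rho$ and a priority $u\sim\mathrm{Unif}[0,1]$ independently. Add the *ticket* $(s,z,\tau,u)$ to the buffer.
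> 2. While some ticket in the buffer has $\ell(Q,z)\ge\tau$, select the one with the smallest $u$. Update $Q(dh)\propto e^{-\lambda\ell(h,z)}Q(dh)$ and delete the ticket, which is now *used*.
> 3. Output $Q_s=Q$.

In this section and in Theorem 4.2, the sample sizes are independent Poisson variables with mean $m>0$, and $n=mT$. A learner with exactly $m'$ examples per task can simulate $m=m'/2$, except with probability $Te^{-m'/6}$. The expected buffer size is at most $n$. Since $m<1$ is allowed, $n$ need not grow with $T$.

**Theorem 3.1 (Certificate).** Let $M$ be the number of tickets used by time $T$, and fix $\theta>0$. With probability at least $1-\delta$,
$$\mathbb E_{t,z}\,\rho\big([0,\Lambda]\big)\le\frac{\theta M+\ln(1/\delta)}{(1-e^{-\theta})\,n}.$$
This remains true if the Gibbs update is replaced by any deterministic update based on the selected ticket.

All proofs appear in Appendix A. The left side is $\mathbb E_{t,z}\Lambda$ when $\rho$ is uniform, and $\Pr_{t,z}(\Lambda\ge\tau)$ when $\rho$ is concentrated at $\tau$. The main idea is that an unused ticket has no effect on the trajectory. It therefore serves as a test point for all the posteriors at once.

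## 4 Oracle bounds for lifetime loss

Call a learner *cumulative* if $Q_s$ is determined by $s$ and the function $\sum_{t\le s}\hat{\mathcal L}(\cdot,S_t)$. This includes the sequential Gibbs posterior with any prior and any common temperature. It also includes joint training on all past data, with or without a regularizer.

**Theorem 4.1 (Joint training forgets).** For every odd $T$ there is a class of $2^{(T-1)/2}$ hypotheses, with a $\{0,1\}$-valued loss, such that the following holds. For every cumulative learner there are $T$ tasks on which some hypothesis has average loss $1/T$, while $\mathbb E\Lambda\ge1/4$.

The tasks are point masses, so more data do not help.

### 4.1 Oracle bounds for arbitrary tasks

Fix any comparator $Q^*$, which may depend on all the task distributions. For the random test example of Definition 1, put
$$Y=\ell(Q^*,z),\qquad \varepsilon=\mathbb EY,\qquad r=\Big(1+\frac1\lambda\Big)\frac{D_{\rm KL}(Q^*\|P)}{n},\qquad \bar\varepsilon=(1+\lambda)\varepsilon+r .$$

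**Theorem 4.2 (Maximal inequalities).** For every task sequence and every $Q^*$, Algorithm 1 satisfies the following.

(a) If $\rho$ is concentrated at $\tau$, then
$$\Pr(\Lambda\ge\tau)\le\bar\varepsilon/\tau .$$

(b) If $p>1$ and $\rho([0,\tau])=\tau^{p-1}$, then with $p'=p/(p-1)$,
$$\|\Lambda\|_p\le p'(1+\lambda)\|Y\|_p+(p'r)^{1/p}.$$

(c) If $0<a<1$ and $\rho$ has density $1/(\tau\ln(1/a))$ on $[a,1]$, then
$$\mathbb E\Lambda\le a+\bar\varepsilon\ln(1/a).$$

As $\lambda,r\to0$, these become the weak, $L_p$ and logarithmic maximal inequalities for a $[0,1]$-valued martingale with terminal value $Y$. Yet the order of the tasks is adversarial. The choice $a=\bar\varepsilon$ turns (c) into $\bar\varepsilon\ln(e/\bar\varepsilon)$.

For the best $\lambda$,
$$\bar\varepsilon=\Big(\sqrt\varepsilon+\sqrt{D_{\rm KL}(Q^*\|P)/n}\Big)^2,$$
which is the usual oracle rate for training once on $n$ pooled examples. The classical bound on the error of a single majority vote is twice the Gibbs risk. Part (a) gives the same factor two for the union of the errors of all $T$ majority votes.

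On the instances of Theorem 4.1, take a uniform prior, $\lambda=1$, $m=T$ and $a=1/T$. Part (c) then gives $\mathbb E\Lambda\le(1+3\ln T)/T$.

In the lower bounds of Theorems 4.3 and 4.5, the learner may be randomized, has unlimited memory, and is told $\mathcal D_s$ exactly at time $s$.

**Theorem 4.3 (Sharpness).** Let $\eta>0$.

(a) For each $p>1$ there is a finite class on which, for every learner, some task sequence and comparator have $\|\Lambda\|_p\ge(p'-\eta)\|Y\|_p$ and $\|Y\|_p>0$.

(b) For each rational $\varepsilon\in(0,1/2]$ there is a finite class on which, for every learner, some task sequence and comparator have $\mathbb EY=\varepsilon$ and $\mathbb E\Lambda\ge\varepsilon\ln\frac{e}{2\varepsilon}-\eta$.

The constant in Theorem 4.2(a) is also optimal, as a single hypothesis with losses in $\{0,\tau\}$ shows.

### 4.2 Oracle bounds for individual tasks

An average bound allows a few tasks to be lost entirely. To protect each of them, we let the rate of a task grow as its tickets are used. Sample sizes are now fixed, and the task sequence may be infinite.

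**Theorem 4.4 (Every task, at all times).** Fix $\tau,\delta\in(0,1)$, $\kappa\ge1$ and tolerances $\nu_t>0$. Suppose that some $Q^*$ has $D_{\rm KL}(Q^*\|P)\le\kappa$ and $\mathcal L(Q^*,\mathcal D_t)\le\nu_t$ for all $t$. Suppose also that the sizes $m_t=|S_t|$ satisfy
$$m_t\nu_t\ge\kappa+3\ln\frac{t(t+1)}\delta .$$
Put
$$k_t=2\nu_t(m_t+1),\qquad w_{t,j}=\frac1{2t(t+1)}\Big(1+\frac\tau{8k_t}\Big)^j .$$
Run Algorithm 1 with all thresholds equal to $\tau$, giving the $j$-th used ticket of task $t$ the rate $\kappa w_{t,j-1}/k_t$. Then for every $t$ and a fresh $z\sim\mathcal D_t$,
$$\Pr\big(\exists s\ge t:\ \ell(Q_s,z)\ge\tau\big)\le\frac{18\,\nu_t}{\tau}\ln\big(2t(t+1)\big)+\delta .$$

Like the bound of Friedman and Meir, this does not depend on how many tasks follow $t$. It needs no covariance condition, and it covers all later times jointly. The logarithm cannot be removed.

**Theorem 4.5.** Let $L\ge2$ be an integer and let $0<\nu\le1/L$. In each case below there is a finite binary class with the following property. For every learner, there are $T$ tasks, a hypothesis with error at most $\nu$ on each of them, and a task $t$ such that:

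(a) for learners that output arbitrary classifiers $f_s$, with $T=L^L+L$, a fresh $(x,y)\sim\mathcal D_t$ has
$$\Pr\big(\exists s\in[t,T]:f_s(x)\ne y\big)\ge L\nu/2;$$

(b) for learners that output posteriors, with $T=2^L+L$, a fresh $z\sim\mathcal D_t$ has
$$\Pr\big(\Lambda_t^T(z)\ge1/4\big)\ge L\nu/3 .$$

### 4.3 Oracle bounds for VC classes

An infinite class need not have a prior that is close in KL-divergence to every comparator. Uniform convergence does not replace such a prior, because a union of infinitely many error sets can have unbounded complexity. Nevertheless, finite VC dimension suffices.

**Theorem 4.6.** There is an absolute constant $C$ such that the following holds. Let $\mathcal H$ be a binary class of VC dimension $d\ge1$, let $\nu\in(0,1/2]$, and put
$$b_t=\lfloor\log_2t\rfloor+\lceil\log_2(d/\nu)\rceil .$$
There is a learner that uses at most $Cdb_t^2/\nu$ examples of task $t$ and outputs classifiers $f_1,f_2,\dots$ with this guarantee. If some $h^*\in\mathcal H$ has error at most $\nu$ on every task, then for every $t$ and a fresh $(x,y)\sim\mathcal D_t$,
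$$\Pr\big(\exists s\ge t:\ f_s(x)\neq y\big)\le C\nu b_t^4 .$$

Up to logarithms, this is the sample size needed to learn one task in isolation.

In the proof, each dyadic block of tasks keeps a fixed classifier and a shrinking region in which it enforces that classifier. The region is defined by a posterior on error patterns, which can be analyzed by leaving one example out. Tasks that lose too much of the region are passed to a new copy of the construction.

## 5 Limitations

Our learners store examples. Theorem 4.1 shows that the cumulative loss is not a sufficient state, but it does not exclude every exemplar-free method. We evaluate after each task, so we do not bound the drops within a task that De Lange et al. (2023) observe. Tasks must be chosen independently of the learner.

Theorems 4.4 and 4.6 take the tolerances as inputs. The learner of Theorem 4.6 is improper and is not computationally efficient, and we have not determined the optimal power of the logarithm there. We report no experiments.

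## 6 Conclusions

A continual learner can control the worst loss that its tasks ever suffer, even when they conflict and arrive in an adversarial order. On average over tasks, the price is that of the martingale maximal inequalities. For each task separately, it is logarithmic in the task's position. Joint training, often treated as the ideal for continual learning, can be worse than the deferred learner by a factor of order $T/\log T$.

## A Appendix - proofs

We use two standard facts throughout.

*Mecke equation* (Last and Penrose, 2017, Chapter 4). For a Poisson process $\Pi$ with finite intensity $\mu$ and a nonnegative or bounded function $G$,
$$\mathbb E\sum_{A\subseteq\Pi,\ |A|=k}G(A,\Pi\setminus A)=\frac1{k!}\int\mathbb E\,G(A,\Pi)\,\mu^k(dA).$$

*Chernoff bound.* A Poisson variable, or a sum of independent $[0,1]$-valued variables, with mean at most $a$ exceeds $2a$ with probability at most $e^{-a/3}$.

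### A.1 Two properties of Algorithm 1

**Lemma A.1.** Suppose that the tickets used so far have examples $z_j$, thresholds $\tau_j$ and rates $\lambda_j$. Then for every $Q^*$,
$$\sum_j(1-e^{-\lambda_j})\tau_j\le\sum_j\lambda_j\ell(Q^*,z_j)+D_{\rm KL}(Q^*\|P).$$

*Proof.* Let $Q$ be the posterior before update $j$. By convexity, the normalizer of that update is at most
$$1-(1-e^{-\lambda_j})\ell(Q,z_j)\le\exp\big(-(1-e^{-\lambda_j})\tau_j\big).$$
The product of the normalizers is $\mathbb E_{h\sim P}\exp(-\sum_j\lambda_j\ell(h,z_j))$. By the Donsker–Varadhan inequality, its logarithm is at least $-\sum_j\lambda_j\ell(Q^*,z_j)-D_{\rm KL}(Q^*\|P)$. ∎

Consider the run up to time $T$ on a finite set $A$ of tickets. Priorities are distinct almost surely. Call each evaluation of the loop condition a *check*.

Define $\tilde\Lambda_A(t,z,u)$ as the largest value of $\ell(Q,z)$ over those checks at times $t,\dots,T$ that select either no ticket or a ticket with priority greater than $u$. Every time step ends with a check that selects nothing, so
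$$\tilde\Lambda_A(t,z,u)\ge\Lambda_t^T(z).\tag{1}$$
Let $Z(A)=\{(t,z,\tau,u):\tau\le\tilde\Lambda_A(t,z,u)\}$.

**Lemma A.2.** Let $A'$ be a finite set of further tickets. The run on $A\cup A'$ uses no ticket of $A'$ if and only if $A'\cap Z(A)=\emptyset$. In that case it makes the same updates as the run on $A$, and $Z(A\cup A')=Z(A)$.

*Proof.* The two runs agree until a ticket of $A'$ is selected. At a check where they still agree, this happens exactly when some ticket of $A'$ has arrived, has $\ell(Q,z)\ge\tau$, and precedes the ticket, if any, that the run on $A$ selects. A ticket meets these conditions at some check of the run on $A$ exactly when it lies in $Z(A)$. ∎

This proof does not use the form of the update. It also allows rates that depend on earlier updates.

In Sections A.2 and A.3, the tickets form a Poisson process $\Pi$. Its intensity $\mu$ is $n$ times the law of $(t,z,\tau,u)$, where $(t,z)$ is as in Definition 1 and $\tau,u$ are drawn independently.

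### A.2 Proof of Theorem 3.1

Write $\mathrm{used}(A)$ for the set of tickets used in the run on $A$. By Lemma A.2, a set $A\subseteq\Pi$ equals $\mathrm{used}(\Pi)$ exactly when $\mathrm{used}(A)=A$ and $\Pi\setminus A$ avoids $Z(A)$. So under the intensity $a\mu$, the Mecke equation gives
$$\mathbb E\,G(\mathrm{used}(\Pi))=\sum_{k\ge0}\frac{a^k}{k!}\int G(A)\,\mathbf 1\{\mathrm{used}(A)=A\}\,e^{-a\mu(Z(A))}\,\mu^k(dA).$$

For $a=e^{-\theta}$ and $G=1$, the right side equals one. We obtain the same right side from $a=1$ and
$$G(A)=\exp\big(-\theta|A|+(1-e^{-\theta})\mu(Z(A))\big).$$
Since $Z(\Pi)=Z(\mathrm{used}(\Pi))$, it follows that
$$\mathbb E\exp\big(-\theta M+(1-e^{-\theta})\mu(Z(\Pi))\big)=1 .$$
By (1), $\mu(Z(\Pi))\ge n\,\mathbb E_{t,z}\rho([0,\Lambda])$. Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 4.2

Lemma A.1 and the inequality $1-e^{-\lambda}\ge\lambda/(1+\lambda)$ give
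$$\sum_{(t,z,\tau,u)\in\mathrm{used}(\Pi)}\big(\tau-(1+\lambda)\ell(Q^*,z)\big)\le nr .$$
By Lemma A.2, a ticket $\xi\in\Pi$ is used exactly when $\xi\in Z(\Pi\setminus\{\xi\})$. Take expectations and apply the Mecke equation with $k=1$. Writing $\tilde\Lambda=\tilde\Lambda_\Pi(t,z,u)\ge\Lambda$, we obtain
$$\mathbb E\int_{[0,\tilde\Lambda]}\tau\,\rho(d\tau)\le(1+\lambda)\,\mathbb E\big[Y\rho([0,\tilde\Lambda])\big]+r .\tag{2}$$

The right side is at most $\bar\varepsilon$. In case (a), the left side equals $\tau\Pr(\tilde\Lambda\ge\tau)$. In case (c), it equals $\mathbb E(\tilde\Lambda-a)_+/\ln(1/a)$. This proves both claims.

In case (b), inequality (2) reads
$$\mathbb E\tilde\Lambda^p\le p'(1+\lambda)\mathbb E[Y\tilde\Lambda^{p-1}]+p'r .$$
Put $\alpha=\|\tilde\Lambda\|_p$ and $\beta=p'(1+\lambda)\|Y\|_p$. Hölder's inequality gives $\alpha^{p-1}(\alpha-\beta)\le p'r$. Hence $(\alpha-\beta)_+^p\le p'r$, as required. ∎

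### A.4 Proof of Theorem 4.1

Let $T=2k-1$ and $|\mathcal H|=2^{k-1}$. Examples are subsets $z\subseteq\mathcal H$, with $\ell(h,z)=\mathbf 1\{h\in z\}$. Every task is a point mass.

We construct sets $\mathcal H=A_1\supset\dots\supset A_k$ with $|A_j|=2^{k-j}$, and put $A_{k+1}=\emptyset$. Given $A_1,\dots,A_j$, let $Q^{(j)}$ be the learner's output at time $k+j-1$ on the cumulative loss
$$1+\sum_{i=2}^j\mathbf 1\{h\notin A_i\}.$$
If $j<k$, let $A_{j+1}$ consist of the half of $A_j$ with the smallest $Q^{(j)}$-masses.

For $j\le k$, task $j$ is the example $A_j\setminus A_{j+1}$. For $2\le j\le k$, task $k+j-1$ is the example $\mathcal H\setminus A_j$. The first $k$ losses sum to one for every hypothesis, so $Q_{k+j-1}=Q^{(j)}$ on this sequence.

Let $q_j=Q^{(j)}(\mathcal H\setminus A_j)$, so that $q_1=0$. Task $j$ has lifetime loss at least $(1-q_j)/2$. For $j\ge2$, task $k+j-1$ has lifetime loss at least $q_j$. The total is at least $k/2\ge T/4$. The single member of $A_k$ has total loss one. ∎

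### A.5 Proof of Theorem 4.3

Fix numbers $y_1,\dots,y_N\in[0,1]$ and let $\bar y_j$ be the mean of $y_j,\dots,y_N$. Hypotheses are permutations $h$ of $[N]$. There are two kinds of examples:

- An index $i\in[N]$ has loss $y_{h(i)}$.
- A list $(i_1,\dots,i_{j-1})$ has loss zero if $h(i_l)=l$ for all $l<j$, and loss one otherwise.

Draw a uniform permutation $\sigma$. The first $N$ tasks are point masses on the indices. Then come $N$ phases, where phase $j$ consists of $R$ copies of the point mass on $(\sigma^{-1}(1),\dots,\sigma^{-1}(j-1))$. Thus $T=N(R+1)$, and the comparator $\sigma$ has $T\,\mathbb EY^p=\sum_jy_j^p$.

Among the posteriors output in phase $j$, let $Q$ have the smallest loss $q$ on that phase's example. Each of the $R$ tasks of the phase has lifetime loss at least $q$.

Given everything up to the end of the phase, $\sigma^{-1}(j)$ is uniform over the unlisted indices. Every hypothesis that agrees with the list has mean loss $\bar y_j$ on those indices. So the conditional mean of $\ell(Q,\sigma^{-1}(j))$ is at least $(1-q)\bar y_j$. Different phases concern different tasks, and Jensen's inequality gives, for $p\ge1$ and on average over $\sigma$,
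$$T\,\mathbb E\Lambda^p\ge\sum_j\min_{q\in[0,1]}\big(Rq^p+(1-q)^p\bar y_j^p\big).\tag{3}$$
In particular, (3) holds for some fixed $\sigma$.

(a) Considering $q\ge R^{-1/p}$ and $q<R^{-1/p}$ separately, each minimum is at least $(1-R^{-1/p})^p\bar y_j^p$. Take Hardy's extremal sequence $y_{N+1-i}=i^{-1/p}$. Then $\bar y_{N+1-i}\sim p'i^{-1/p}$ as $i\to\infty$. Since $\sum1/i$ diverges, $\sum_j\bar y_j^p/\sum_jy_j^p\to(p')^p$ as $N\to\infty$. Choose $N$ and $R$ large.

(b) Take $p=R=1$, so that each minimum equals $\bar y_j$. Let the last $k=2\varepsilon N$ values $y_j$ be one, and the others zero. Then $\mathbb EY=\varepsilon$ and
$$\mathbb E\Lambda\ge\frac1{2N}\sum_{i=1}^N\min\Big(1,\frac ki\Big)\ge\varepsilon\Big(1+\ln\frac{N+1}{k+1}\Big).$$
Let $N\to\infty$ along values for which $k$ is an integer. ∎

### A.6 Proof of Theorem 4.4

Fix $t$. Add the test example $z$ to task $t$ as an extra ticket, leaving all parameters unchanged. By the Chernoff bound, except with probability
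$$\sum_se^{-\nu_s(m_s+1)/3}\le\delta,$$
the total loss of $Q^*$ on the tickets of each task $s$ is at most $k_s$. Work on this event.

Let $M_s$ count the tickets of task $s$ used so far, and let $\Phi=\sum_{s\ge1}w_{s,M_s}$. Initially $\Phi=1/2$. We show by induction on the updates that $\Phi\le1$.

Suppose this held before each update so far. Since $k_s\ge\kappa$, all rates so far are at most one, and so $1-e^{-\lambda_j}\ge\lambda_j/2$. The $j$-th rate of task $s$ equals $(8\kappa/\tau)(w_{s,j}-w_{s,j-1})$. Hence the left side of Lemma A.1 is at least $4\kappa(\Phi-1/2)$.

On the right side, every rate of task $s$ is at most $\kappa w_{s,M_s}/k_s$, so that task contributes at most $\kappa w_{s,M_s}$. Therefore
$$4\kappa(\Phi-1/2)\le\kappa\Phi+\kappa,$$
which gives $\Phi\le1$.

In particular, $w_{t,M_t}\le1$ at all times. Using $\ln(1+1/a)\ge1/(a+1)$ and $k_t\ge1$, we get
$$M_t\le\frac{9k_t}\tau\ln\big(2t(t+1)\big).$$

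The $m_t+1$ tickets of task $t$ are exchangeable. The probability that the extra one is ever used thus equals the expected fraction of them that are ever used. This is at most $(18\nu_t/\tau)\ln(2t(t+1))+\delta$.

If the extra ticket is never used, Lemma A.2 and (1), applied for every $T$, show that the original run has $\ell(Q_s,z)<\tau$ for all $s\ge t$. ∎

### A.7 Proof of Theorem 4.5

Inputs are the nodes of a complete $D$-ary tree of depth $L$. For a leaf $\omega$, let $h_\omega(v)=1$ exactly when the parent of $v$ lies on the path from the root to $\omega$ and $v$ does not. Every hypothesis labels the root zero.

The first $D^L$ tasks correspond to the leaves. The task of a leaf puts mass $\nu$ on each of the $L$ non-root nodes of its path, and the remaining mass on the root, all with label zero. Every $h_\omega$ has error at most $\nu$ on these tasks.

Now draw a uniform leaf $\omega$, with path $v_0,\dots,v_L$. We add $L$ tasks, where task $D^L+l$ depends only on $v_{l-1}$. Given everything up to time $D^L+l$, the node $v_l$ is therefore a uniform child of $v_{l-1}$. Let $\eta$ be the largest value, over all $\omega$ and $t$, of the probability in the statement.

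(a) Take $D=L$. Task $D^L+l$ puts mass $\nu$ on each child of $v_{l-1}$, with label one, and the remaining mass on the root, with label zero. The error of $h_\omega$ on this task is $\nu$.

Let $p_l=\Pr(f_{D^L+l}(v_l)=1)$. Averaging over $\omega$, task $D^L+l$ gives $L\nu(1-p_l)\le\eta$. The task of the leaf $\omega$ gives $\nu\sum_lp_l\le\eta$. Together these imply $L\nu\le2\eta$.

(b) Take $D=2$. For every node $v$, add an input $v'$ on which a hypothesis predicts one exactly when its leaf is not below $v$. Task $2^L+l$ is the point mass on $(v_{l-1}',0)$, which $h_\omega$ classifies correctly.

With probability at least $1-\eta$, the posterior at time $2^L+l$ gives mass at least $3/4$ to the leaves below $v_{l-1}$. Each of their hypotheses predicts one on exactly one child of $v_{l-1}$. So some child, with label zero, has loss at least $3/8$. That child is $v_l$ with conditional probability $1/2$. The task of the leaf $\omega$ now gives
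$$\eta\ge L\nu(1-\eta)/2\ge(L\nu-\eta)/2,$$
and hence $\eta\ge L\nu/3$. ∎

### A.8 Proof of Theorem 4.6

All constants in this subsection are absolute.

**A posterior on error patterns.** Let $U$ be a finite list of examples, each tagged with its task. Let $I$ be a set of tasks, and let $V\subseteq\mathcal H$ be nonempty. Write $V|_U\subseteq\{0,1\}^U$ for the set of error patterns of $V$ on $U$.

For a distribution $q$ on $V|_U$, define $c(q)\in[0,1]^U$ as follows. If example $i$ belongs to a task in $I$, then $c_i(q)=q(v_i=1)$. Otherwise $c_i(q)=0$. Put
$$\Psi(q)=\|c(q)\|_2^2+\sum_vq(v)\ln q(v).$$

The *pattern posterior* of $(U,I,V)$ is the unique minimizer $q$ of $\Psi$. It has full support, because the entropy term has infinite slope at the boundary. The first-order condition is
$$q(v)\propto\exp\big(-2\langle c(q),v\rangle\big).\tag{4}$$
Expanding $\Psi$ around $q$ and using (4) gives, for every distribution $q'$ on $V|_U$,
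$$\Psi(q')-\Psi(q)=\|c(q')-c(q)\|_2^2+D_{\rm KL}(q'\|q).\tag{5}$$

A pattern is *unanimous* for $(x,y)$ if every $h\in V$ with that pattern has $h(x)=y$. We say that $(x,y)$ is *supported* if the patterns unanimous for it have $q$-mass at least $e^{-5}$.

**Lemma A.3.** Fix $(U,I,V)$.

(i) For $(x,y)\sim\mathcal D$, the probability that $(x,1-y)$ is supported is at most $e^5\sup_{h\in V}\mathcal L(h,\mathcal D)$.

(ii) Suppose that $(x,y)$ is not supported. Add it to $U$, tagged with a task in $I$, and let $q^+$ be the new pattern posterior. Then the new coordinate of $c(q^+)$ is at least $1/17$.

*Proof.* (i) Fix one representative in $V$ for each pattern. If $(x,1-y)$ is supported, representatives of total $q$-mass at least $e^{-5}$ err on $(x,y)$. Apply Markov's inequality.

(ii) Let $\Psi^+$ be the new objective, and let $\bar q$ be the marginal of $q^+$ on the old coordinates. One extra bit adds at most $\ln2$ to the entropy, so $\Psi^+(q^+)\ge\Psi(\bar q)-\ln2$. Extending each pattern in one feasible way shows that $\Psi^+(q^+)\le\Psi(q)+1$. By (5),
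$$D_{\rm KL}(\bar q\|q)\le1+\ln2 .$$

Let $G$ be the set of patterns unanimous for $(x,y)$, so that $q(G)<e^{-5}$. Data processing gives $5\bar q(G)-\ln2\le D_{\rm KL}(\bar q\|q)$. Hence $\bar q(G)<1/2$.

Every pattern outside $G$ has an extension that errs on $(x,y)$. By (4), this extension has conditional $q^+$-probability at least $1/(1+e^2)$. The new coordinate is therefore at least $1/(2+2e^2)>1/17$. ∎

**Lemma A.4.** Fix $U$. As $s$ runs from a starting time $s_0$, let the sets $I_s$ increase to $J$, and let the sets $V_s$ decrease and contain $h^*$. Let $c^s$ be the vector $c$ of the pattern posterior of $(U,I_s,V_s)$. Let $N^*$ count the errors of $h^*$ on the examples of $U$ from tasks in $J$, and put $R=d\ln(|U|+1)+N^*$. Then
$$\#\{i:\ \sup_sc_i^s\ge1/17\}=O\big(R\ln^2(R+e^3)\big).$$

*Proof.* Assume that $U$ is nonempty, and let $\psi_s$ be the minimum of the objective at time $s$. By Sauer's lemma, every entropy is at most $d\ln(|U|+1)$. The point mass on the pattern of $h^*$ is always feasible. So all the $\psi_s$ lie in the interval $[-d\ln(|U|+1),N^*]$ of length $R$, and $\|c^s\|_2^2\le R$.

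For $s\le s'$, the posterior at time $s'$ is feasible at time $s$. Apply (5) at time $s$, and add the squares of the coordinates that became active between the two times. This gives
$$\|c^{s'}-c^s\|_2^2\le\psi_{s'}-\psi_s.\tag{6}$$

Bisect the interval repeatedly, so that it has $2^j$ equal parts at depth $j$. Let $\pi_j(s)$ be the first time whose $\psi$-value lies in the same part as $\psi_s$. Then $\pi_0(s)=s_0$.

As $s$ varies, the vector $\Delta_j(s)=c^{\pi_j(s)}-c^{\pi_{j-1}(s)}$ takes at most $2^j$ values. By (6), each has squared norm at most $2^{1-j}R$. The coordinatewise supremum $\sup_s|\Delta_j(s)|$ therefore has Euclidean norm at most $\sqrt{2R}$. The triangle inequality yields
$$\big\|\sup_sc^{\pi_k(s)}\big\|_2\le(k+1)\sqrt{2R}.$$

Take $k=\lceil\log_2(34^2(R+1))\rceil$. By (6), the vectors $c^s$ and $c^{\pi_k(s)}$ differ by at most $1/34$ in each coordinate. The required count is thus at most $34^2\cdot2R(k+1)^2$. ∎

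**Samples.** Let $n_t=\lceil C_1db_t/\nu\rceil$ and $g_t=\lfloor1/(2C_2\nu b_t^2)\rfloor$, with constants $C_1,C_2\ge1$ chosen below. From task $t$, the learner draws these independent samples:

- one screening sample of size $n_t$;
- for each *level* $l\le b_t$, a sample $U_{t,l}$ of Poisson size with mean $n_t$;
- for each level $l\le b_t$, a monitoring sample $W_{t,l}$ of size $g_t$.

Let $V_s$ contain the hypotheses with empirical error at most $2\nu$ on each of the first $s$ screening samples. If $V_s$ is empty, or if a Poisson size exceeds $2n_t$, the learner stops and predicts arbitrarily. It therefore uses $O(db_t^2/\nu)$ examples of task $t$.

The relative VC bound (Anthony and Shawe-Taylor, 1993) states that, for a sample $S$ of size $n>2/\nu$,
$$\Pr\Big(\exists h:\ \mathcal L(h,\mathcal D)-\hat{\mathcal L}(h,S)>\sqrt{\nu\mathcal L(h,\mathcal D)}\Big)\le4(2n+1)^de^{-n\nu/4}.$$
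By this bound and the Chernoff bound, for large $C_1$ each of the following events has probability at most $2^{-5b_t}$:

- $h^*$ fails the screening of task $t$;
- some hypothesis with error above $4\nu$ on task $t$ passes that screening;
- a given Poisson size of task $t$ exceeds $2n_t$.

Their total probability is at most $\sum_t(b_t+2)2^{-5b_t}\le\sum_t2^{-3b_t}\le\nu$. At a cost of $\nu$, we may therefore ignore the cap on the Poisson sizes and condition on screening samples for which
$$h^*\in V_s,\qquad \mathcal L(h,\mathcal D_t)\le4\nu\quad\text{for all }t\le s\text{ and }h\in V_s .\tag{7}$$

**Blocks.** A *block* is a set of tasks $B=\{a2^k,\dots,(a+1)2^k-1\}$ with integers $a\ge1$ and $k\ge0$. The numbers $b_t,n_t,g_t$ are constant on $B$, and we write them as $b,n,g$. Note that $2^{-b}|B|\le\nu$.

At time $\max B$, the block fixes a hypothesis $h_B\in V_{\max B}$. For $s\ge\max B$, it maintains sets of tasks
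$$B=I_1(s)\supseteq I_2(s)\supseteq\dots\supseteq I_{b+1}(s),$$
defined in order of the level $l\le b$:

- At time $s$, level $l$ uses the pattern posterior of $\big(\bigcup_{t\in B}U_{t,l},\ I_l(s),\ V_s\big)$.
- Level $l$ *drops* an example of task $t$ at the first time $s$ when $t\in I_l(s)$ and level $l$ does not support the example.
- $I_{l+1}(s)$ consists of the tasks $t$ for which level $l$ has dropped a member of $W_{t,l}$ by time $s$.

Each $I_l(s)$ increases with $s$. Given the screening samples, the whole sequence $I_l(\cdot)$ depends only on samples of levels below $l$.

The block *holds* an input $x$ at time $s$ if, at every time in $[\max B,s]$, some level supports $(x,h_B(x))$.

The maximal blocks inside $[1,s]$ partition that interval. The learner predicts $f_s(x)=h_B(x)$ for the earliest of these blocks that holds $x$. If none holds $x$, it predicts zero.

**Lemma A.5.** Let $t\in B$ and let $z\sim\mathcal D_t$ be fresh. The probability that at some time no level of $B$ supports $z$ is $O(\nu b^3)$.

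*Proof.* Fix a level $l$ and condition on the lower levels. This fixes the sets $I_l(s)$ and their union $J$. Suppose that $J$ is nonempty. For $t'\in J$, let $p_{t'}$ be the probability that level $l$ ever drops a fresh example of task $t'$.

By Lemma A.3(ii), a dropped example would reach a coordinate of at least $1/17$ if it were added to $U=\bigcup_{t'\in B}U_{t',l}$. The Mecke equation and Lemma A.4 give
$$n\sum_{t'\in J}p_{t'}\le\mathbb E\,\#\{i:\sup_sc_i^s\ge1/17\}=O\big(\mathbb E[R\ln^2(R+e^3)]\big).$$

Here $|U|$ is Poisson with mean $n|B|=2^{O(b)}$, and $N^*$ is Poisson with mean at most $\nu n|J|$. Since $db\le\nu n$, we have
$$(\mathbb ER^2)^{1/2}=O(\nu n|J|)=2^{O(b)}.$$
The Cauchy–Schwarz inequality and the concavity of $\ln^4(\cdot+e^3)$ on $[0,\infty)$ give $\mathbb E[R\ln^2(R+e^3)]=O(\nu n|J|b^2)$. We can thus choose $C_2$, independently of the sets $I_l(s)$, so that
$$\sum_{t'\in J}p_{t'}\le C_2\nu b^2|J| .$$

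The expected number of tasks that ever enter $I_{l+1}$ is at most $g\sum_{t'}p_{t'}\le|J|/2$. This bound is trivial when $J$ is empty. Iterating over the levels, $t$ ever enters $I_{b+1}$ with probability at most $2^{-b}|B|\le\nu$.

Suppose that $t$ never enters $I_{b+1}$, and that no level supports $z$ at time $s$. Then $t\in I_l(s)\setminus I_{l+1}(s)$ for some $l\le b$. This level drops $z$ strictly before it drops any of the $g$ members of $W_{t,l}$.

For a fixed $l$, these $g+1$ drop times are i.i.d. given the lower levels and the samples $U_{t',l}$. So this event has probability at most $1/(g+1)\le2C_2\nu b^2$. Summing over the $b$ levels proves the lemma. ∎

**Completing the proof.** Fix $t$ and a fresh $(x,y)\sim\mathcal D_t$. At most $b_t$ blocks contain $t$. The interval $[1,t-1]$ has at most two maximal blocks of each size, hence at most $2b_t$ in all. Consider the following events.

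1. Some block $B\ni t$ has $h_B(x)\ne y$. By (7), this has probability at most $4\nu b_t$.
2. For some block $B\ni t$, at some time no level supports $(x,y)$. By Lemma A.5, this has probability $O(\nu b_t^4)$.
3. At time $t$, some level of some maximal block of $[1,t-1]$ supports $(x,1-y)$. By Lemma A.3(i) and (7), this has probability at most $8e^5\nu b_t^2$.

Suppose that none of them occurs, and let $s\ge t$. The maximal block of $[1,s]$ that contains $t$ holds $x$ and predicts $y$.

Any earlier maximal block $B'$ of $[1,s]$ is also a maximal block of $[1,t-1]$. If $B'$ holds $x$ at time $s$, then one of its levels supported $(x,h_{B'}(x))$ at time $t$. Since the third event did not occur, $h_{B'}(x)=y$.

Therefore $f_s(x)=y$ for every $s\ge t$, except with total probability $O(\nu b_t^4)$. ∎
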